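# Transport Cost Replaces Gradient Variance: Fine-Tuning with Pre-Training Data and No Bias Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Polyak–Łojasiewicz (PL) condition with constant $\mu$, fine-tuning by SGD on $n$ target examples has excess risk about $\kappa\sigma^2/(\mu n)$, where $\kappa$ is the condition number and $\sigma^2$ is the gradient variance. Liu et al. proposed reusing pre-training data chosen by unbalanced optimal transport. Their bound trades this rate against a bias, and never improves on the better of the two. We show that the two data sets together can do polynomially better. Under the same assumptions, for any pre-training set, we obtain excess risk
$$\widetilde O\!\left(\frac{\sigma^2+\Delta^2+\min\{\kappa,n\}\,\mathcal W^2}{\mu n}\right).$$
Here $\Delta$ is the domain gap and $\mathcal W^2$ is an unbalanced transport cost between target and pre-training gradients. The condition number multiplies only the transport cost, and the whole bound vanishes at rate $1/n$. The bound is dimension-free and polylogarithmic in the size of the pre-training set. The learner knows neither the transport plan nor its cost. When smoothness is unrestricted, the rate is minimax optimal up to logarithms.

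## 1 Introduction

A pre-trained model is usually fine-tuned on target data alone, although replaying pre-training data can improve target performance [1, 2]. Liu et al. [1] studied this for an $L$-smooth target risk that satisfies the PL condition. With $\kappa=L/\mu$, they bound the excess risk of plain fine-tuning by $\widetilde O(\kappa\sigma^2/(\mu n))$. When target and pre-training gradients are mixed with weights $\alpha$ and $1-\alpha$, their bound has order
$$\alpha\,\frac{\kappa\sigma^2}{\mu n}\log\frac{n\Delta^2}{2\alpha\kappa\sigma^2}+(1-\alpha)\frac{\delta^2}{\mu},\tag{1}$$
where $\delta$ is the gradient gap of the reused data. To make $\delta$ small, they select data by unbalanced optimal transport (UOT).

This leaves two things unexplained. Expression (1) is concave in $\alpha$, so it never favors an actual mixture. Also, transport plays no part in the analysis. Can imperfectly matched pre-training data improve the rate of fine-tuning without leaving a bias, and does a transport cost measure the improvement?

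We answer both questions positively. We match each target example to a pre-training example and subtract the latter's gradient as a control variate. The difference is small, so a few fresh examples estimate its mean.

There are two obstacles. First, the matching must be good along a trajectory that is not known in advance. Second, we must add back the mean of the matched gradients, which depends on unknown weights on $m\gg n$ pre-training examples. Estimating it from fresh data at every step would restore the rate $\kappa\sigma^2/(\mu n)$.

Our contributions are as follows.

- We prove that the transport cost $\mathcal W^2$ replaces $\sigma^2$ in the term that carries the condition number. Without the PL condition, an $\epsilon$-stationary point takes $\widetilde O\big((\sigma^2+\Delta^2)\epsilon^{-2}+LD\,\mathcal W^2\epsilon^{-4}\big)$ target examples, where $D$ is the initial gap.
- We give a selection strategy that learns the matching during training. It estimates the matched mean from one repeatedly used sample, assuming only second moments.
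- For a fixed retrieval rule, we show that only the *variance* of the mismatch matters. Pre-training data can therefore help across an arbitrarily large domain gap.
- We prove matching lower bounds when smoothness is unrestricted. They also show that knowing the whole pre-training objective cannot replace access to its individual examples.

## 2 Related Work

With a bounded-variance gradient oracle, $\Omega(\kappa\sigma^2/(\mu\epsilon))$ calls are necessary for excess risk $\epsilon$ under the PL condition [3], and $\Omega(LD\sigma^2/\epsilon^4)$ are necessary for $\epsilon$-stationarity [4]. These are the rates that we improve by using pre-training data and reusing target examples. In the classification model of [5], minimax transfer amounts to ignoring one of the two samples, as in (1). Finer results are known for linear regression [6].

The closest optimization methods use an auxiliary loss. Those of [7, 8] assume similar Hessians, and reduce the dependence on smoothness rather than on variance. Prediction-powered methods [9, 10] use control variates whose means come from plentiful unlabeled target data. Sharing gradients among neighbors or clusters appears in [11, 12] for finite sums, where the cluster weights are known. Here both the matching and the weights are learned from the scarce target sample.

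Reusing a sample is the subject of adaptive data analysis [13, 14]. Through private multiplicative weights [15], $\widetilde O(\epsilon^{-3})$ examples answer many bounded scalar queries on a finite domain [14]. See [16] for distributions that are dense in a known prior. We need the rate $\epsilon^{-2}$ for vector queries with only second moments and a changing matching.

Our proof borrows several tools:

- the shrinking dartboard coupling [17];
- information-theoretic generalization bounds [18];
- filtering from robust statistics [19];
- the energy identity behind robust least mean squares [20];
- geometrically thinned levels, as in multilevel Monte Carlo [21].

Our regularizer is suggested by the smoothness theory of Banach lattices [22]. Reweighting by alignment with target gradients is used in practice in [23].

## 3 Main Results

### 3.1 Theoretical Understanding

**Preliminary.** The target risk is $F(\theta)=\mathrm E_{z\sim P}f(\theta;z)$ on $\mathbb R^d$, with infimum $F_*$. The $m$ pre-training examples have differentiable losses $h_1,\dots,h_m$, and $G=\frac1m\sum_jh_j$. As in [1], we assume that $\|\nabla F-\nabla G\|\le\Delta$, that target gradients have variance at most $\sigma^2$, and that $F$ is $L$-smooth and $\mu$-PL.

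Put $V=\sigma^2+\Delta^2$ and $h_0=G$, and define
$$\mathcal W^2=\inf_\pi\ \sup_\theta\ \mathrm E_{(z,j)\sim\pi}\|\nabla f(\theta;z)-\nabla h_j(\theta)\|^2.\tag{2}$$
The plan $\pi$ has first marginal $P$, and its second marginal on $\{0,\dots,m\}$ is free. This is the limiting form of the UOT constraints in [1], with gradients in place of features. Taking $j=0$ shows that $\mathcal W^2\le V$.

The notation $\widetilde O$ hides powers of $\log(mn)$. Formal statements and proofs are in Appendix A.

**Value of Pre-trained Model.** Minimizing $G$ gives a model $\theta_p$ with excess risk at most $\Delta^2/\mu$ [1]. If smoothness is unrestricted, target data may be unable to improve on this.

**Lemma 1 (Informal).** *Let $\Delta\le\sigma$. For every $n$, there are smooth PL problems on which any learner given $G$ and $n$ target examples has excess risk $\Omega(\Delta^2/\mu)$. This holds even when $\mathcal W=0$ and $m=O(n^2)$.*

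**Value of Pre-training Data.** Access to the individual examples changes the rate.

**Theorem 1 (Informal).** *Without knowing $\mathcal W$ or a good plan, the algorithm below achieves*
$$\mathrm E\,F(\widehat\theta)-F_*\le\widetilde O\!\left(\frac{V+\min\{\kappa,n\}\,\mathcal W^2}{\mu n}\right).\tag{3}$$

For example, let $\mu=\sigma=\Delta=1$, $\mathcal W^2=1/\kappa$ and $n=\kappa^2$. Plain fine-tuning guarantees error about $n^{-1/2}$. Training on the pre-training data weighted by the best plan also guarantees $n^{-1/2}$. Theorem 1 gives $\widetilde O(n^{-1})$. The gain of a factor $\kappa$ over the SGD rate persists, up to logarithms, as $n$ grows.

When $L$ and $d$ are unrestricted, (3) becomes $\widetilde O((V/n+\mathcal W^2)/\mu)$, and both terms are necessary.

If a retrieval rule is already available, such as nearest neighbors in a feature space, the average mismatch does not matter.

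**Theorem 2 (Informal).** *Let a fixed rule $\rho$ assign a pre-training example to each target example. Suppose $\nabla h_{\rho(z)}-\nabla G$ has second moment at most $V_\rho$, and $\nabla f(\cdot\,;z)-\nabla h_{\rho(z)}$ has variance at most $\mathcal W_\rho^2$. Once $n$ exceeds $\kappa$ by a logarithmic factor, excess risk $\widetilde O\big((V_\rho+\kappa\mathcal W_\rho^2)/(\mu n)\big)$ is achievable. No bound on the domain gap is needed, and the initial gap enters only through a logarithm.*

### 3.2 The Proposed Data Selection Strategy

For convenience we use $3n$ target examples, with $n\ge8$. They form a reused part, a fresh part and a validation part, each of size $n$. Write $Pu=\mathrm E_{z\sim P}u(z)$, and set
$$\Lambda=3\log(2mn),\qquad S=\lceil3\Lambda^2\rceil.$$
Training has $T\le n$ rounds, with iterates $\theta_1,\dots,\theta_T$.

**Matching.** Let clip denote projection onto the ball of radius $\sqrt{nV}$. Define
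$$x_t(z)=\operatorname{clip}\big(\nabla f(\theta_t;z)-\nabla G(\theta_t)\big),\qquad y_t(j)=\operatorname{clip}\big(\nabla h_j(\theta_t)-\nabla G(\theta_t)\big).$$
For a given $z$ and $j=0,\dots,m$, let
$$X_t(j)=V+\sum_{t'\le t}\|x_{t'}(z)-y_{t'}(j)\|^2,\qquad \omega_t(j)=X_t(j)^{-\Lambda-1}.$$
Put $Z_t=\sum_j\omega_t(j)$ and $\pi_t=\omega_t/Z_t$.

Draw $j_1\sim\pi_1$. In round $t\ge2$, keep $j_t=j_{t-1}$ with probability $\omega_t(j_{t-1})/\omega_{t-1}(j_{t-1})$, and otherwise redraw from $\pi_t$. At the $S$-th redraw, set the index to $0$ permanently.

Each example has an independent random seed for these draws, which we treat as part of $z$. The matched gradient
$$b_t(z)=y_t(j_t(z))$$
is then a function determined by $\theta_1,\dots,\theta_t$.

An *atom* is a pair $a=(j,I)$, where $1\le j\le m$ and $I\subseteq\{1,\dots,T\}$ is an interval. Put $c_t(a)=y_t(j)\mathbf 1\{t\in I\}$. Every sequence $(b_t(z))_t$ is a sum of at most $S$ atom sequences with disjoint intervals.

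**Weighting.** The following procedure estimates $Pb_t$ by a signed combination of pre-training gradients. It takes a finite atom set $\mathcal A$, the number $S$, and a second-moment bound $U$. It receives $K$ queries $(b_k,c_k)$ in sequence. Its parameters are
$$J=1+\lceil2\log_2n\rceil,\quad N=\lfloor n/J\rfloor,\quad \beta=1-\frac1\Lambda,\quad \eta=\frac1{500\,SU\Lambda^2},\quad s^2=\frac{4J}{\eta N}.$$
For $v\in\mathbb R^{\mathcal A}$, define
$$\mathcal K_k=\Big\{w\in[0,1]^{\mathcal A}:\sum_aw(a)\|c_{k'}(a)\|^2\le U\text{ for all }k'\le k\Big\},\qquad \Omega_k(v)=\max_{w\in\mathcal K_k}\sum_aw(a)^\beta v(a)^2.$$
By strict concavity, a maximizer is unique on the support of $v$.

Split the reused sample into $J$ groups of size $N$, with empirical means $\widehat P_1,\dots,\widehat P_J$. Each level $0\le i<J$ stores a vector $v_i\in\mathbb R^{\mathcal A}$. Each level $1\le i<J$ also stores a function $g_i(z)$. All of these start at zero. Query $k$ is processed in three steps.

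1. *Answer.* For $1\le i<J$, let $r_i$ be the least nonnegative integer such that $g_i'=g_i-r_i\|b_k\|^2/(NU)$ satisfies $\widehat P_i[e^{g_i'}\|b_k\|^2]\le2U$. With $w$ attaining $\Omega_k(v_i)$, put
$$\widehat b^{\,i}=\widehat P_i[e^{g_i'}b_k]+2S\sum_aw(a)^\beta v_i(a)c_k(a).$$
For $i=0$, omit the first term. Put $\widehat b^{\,J}=\widehat P_Jb_k$ if level $J$ has never been read, and $\widehat b^{\,J}=0$ otherwise. **Return $\widehat b^{\,0}$.**

2. *Read.* Independently draw $\ell\in\{1,\dots,J\}$ with $\Pr(\ell\ge i)=2^{1-i}$. For $0\le i\le\ell$, publish $\widetilde b^{\,i}=\widehat b^{\,i}+s\xi_i$, with independent $\xi_i\sim\mathcal N(0,I_d)$. For $1\le i\le\min\{\ell,J-1\}$, also publish $r_i$ and set $g_i\leftarrow g_i'$.

3. *Update.* For each $0\le i<\ell$, let $\lambda=\widetilde b^{\,i+1}-\widetilde b^{\,i}$ and $u=\eta\langle\lambda,b_k\rangle$. Set $v_i\leftarrow v_i+\eta\langle\lambda,c_k\rangle$. If $i\ge1$, also set $g_i\leftarrow g_i+u-u^2/2$.

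Each level is corrected by the level above it, whose sample is used less often. The pre-training atoms control how these corrections act on unseen target examples.

### 3.3 Gradient Computation

Fix a guess $W$ for $\mathcal W$, and put $U=10(V+TW^2)$. There are two modes. The proofs specify the mode and $T$.

**Corrected mode.** Start from $\theta_1=\theta_p$ and let $B=\lfloor n/T\rfloor$. In round $t$, submit $(b_t,c_t)$ to the weighting procedure $B$ times, and let $\bar b_t$ be the average answer. Using $B$ fresh examples $z_{t,1},\dots,z_{t,B}$, set
$$d_t=\nabla G(\theta_t)+\bar b_t+\frac1B\sum_{l=1}^B(x_t-b_t)(z_{t,l}),\qquad\theta_{t+1}=\theta_t-d_t/L.\tag{4}$$

**Replay mode.** This mode is for problems that need more than $n$ gradient steps. Let $T=n$. In round $t$, let $d^{(t)}(\theta)$ be $\nabla G(\theta)$ plus the answer that would be returned if $\theta_t$ were $\theta$. Computing it reads no target data.

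Starting from $\theta_p$, take $T_0=\lceil nLD/V\rceil$ steps $\theta\leftarrow\theta-d^{(t)}(\theta)/L$. Choose $\theta_t$ uniformly among the $T_0$ points at which $d^{(t)}$ was evaluated, and submit its query once.

**Unknown transport cost.** Run the algorithm on the same data for $W^2=2^{-i}V$, $0\le i\le\lceil\log_2n\rceil$. Return the candidate whose mean gradient on the validation sample has the smallest norm.

## 4 Conclusion

Pre-training data need not be unbiased for the target to improve the rate of fine-tuning. Used as control variates, they confine the cost of ill-conditioning to the part of the target gradients that they fail to reproduce. An unbalanced transport cost measures that part.

The results have limits. We prove that the transport term is necessary only when $L$ and $d$ may grow very fast with $n$, and we do not prove a matching lower bound for moderate $\kappa$. A small $\mathcal W$ requires example-level similarity, which is stronger than a small gap between mean gradients. The logarithmic factors are large, and the algorithm solves concave programs with up to $mn^2$ variables. We make no empirical claim.

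## Appendix A. Detailed Generalization Analysis

We use the four assumptions of [1]. Each holds for all $\theta$. The letters $C$ and $c$ denote positive absolute constants.

**Assumption 1.** $\|\nabla F(\theta)-\nabla G(\theta)\|\le\Delta$.

**Assumption 2.** $\mathrm E\nabla f(\theta;z)=\nabla F(\theta)$ and $\mathrm E\|\nabla f(\theta;z)-\nabla F(\theta)\|^2\le\sigma^2$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz.

**Assumption 4.** $2\mu(F(\theta)-F_*)\le\|\nabla F(\theta)\|^2$, with $\kappa=L/\mu\ge1$.

The initialization is independent of the target sample and satisfies $\mathrm EF(\theta_p)-F_*\le D$. The algorithm is given the positive numbers $V,L,D$, and also $\mu$ when Assumption 4 is used. Individual losses need not have Lipschitz gradients.

**Lemma 2 (Formal Version of Lemma 1, Lower Bounds).** *Fix $n\ge1$ and $\mu,\gamma>0$. In each part below there are fixed $f,G$ with $\|\nabla f(\theta;z)-\nabla G(\theta)\|\le\gamma$ everywhere, and a family of targets satisfying Assumptions 3 and 4. The bound applies to the worst-case expected excess risk of every learner given $f$, $G$ and $n$ target examples.*

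1. *For some finite $d$ and $L$, with each target uniform on a list of $O(n^2)$ examples, the excess risk is at least $c\gamma^2/\mu$.*
2. *For $d=1$ and $L=\mu$, it is at least $c\gamma^2/(\mu n)$, even given a fixed pre-training set with $m=2$ and $\mathcal W=0$.*

To obtain Lemma 1, take $\gamma=\Delta$ in part 1. Let the pre-training losses be $f(\cdot\,;z)$ and $2G-f(\cdot\,;z)$, for $z$ in the target's list. Their mean is $G$, and $\mathcal W=0$.

If instead every pre-training loss equals $G$, the pre-training set is uninformative and $\mathcal W\le\gamma$. Hence, for $\sigma=\Delta\ge W$, the minimax risk over all $d$, all $L$ and $\mathcal W\le W$ is at least $c(V/n+W^2)/\mu$.

**Theorem 3 (Formal Version of Theorem 1).** *Under Assumptions 1–3, the algorithm has the following guarantees.*

1. *It achieves*
$$\mathrm E\|\nabla F(\widehat\theta)\|^2\le C\Lambda^7\Big(\frac Vn+\mathcal W\min\Big\{\mathcal W,\sqrt{LD/n}\Big\}\Big).$$
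2. *If Assumption 4 holds and $D\le\Delta^2/\mu$, it achieves*
$$2\mu\,\mathrm E[F(\widehat\theta)-F_*]\le\mathrm E\|\nabla F(\widehat\theta)\|^2\le C\Lambda^8\,\frac{V+\min\{\kappa,n\}\mathcal W^2}{n}.$$

**Theorem 4 (Formal Version of Theorem 2).** *Let Assumptions 2–4 hold. Let $\rho$ be a known map into $\{1,\dots,m\}$, and let $V_\rho>0$ be known. Suppose that, for all $\theta$,*
$$\mathrm E\|\nabla h_{\rho(z)}(\theta)-\nabla G(\theta)\|^2\le V_\rho,\qquad\operatorname{tr}\operatorname{Cov}\big(\nabla f(\theta;z)-\nabla h_{\rho(z)}(\theta)\big)\le\mathcal W_\rho^2.$$
*If $T=2\lceil\kappa\log(e+n\mu D/V_\rho)\rceil\le n$, a variant of the algorithm achieves*
$$\mathrm EF(\widehat\theta)-F_*\le C\,\frac{\Lambda^5V_\rho+T\mathcal W_\rho^2}{\mu n}.$$

### A.1 Proofs

#### A.1.1 Proof of Lemma 2 (1)

We first use an absolute gradient bound and PL constant, and rescale at the end.

*Examples.* Let $p=1/640$, and take a complete binary tree of depth $H=\lceil3p^{-n}\rceil$. At each internal node, independently choose one of the two outgoing edges uniformly and call it *preferred*. The preferred edges lead from the root to a leaf $l_*$.

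An example $z$ declares each edge open or closed. Preferred edges are always open, and the others are independently open with probability $p$. Let $\mathcal L(z)$ be the set of leaves joined to the root by open edges. It contains $l_*$.

Let $P$ be uniform on a list of $M=\lceil Cn^2\rceil$ independent examples. Call $P$ *good* if each of the $H$ nonpreferred edges leaving the path to $l_*$ is open in at most a $2p$ fraction of the list. For large $C$, Hoeffding's inequality bounds the failure probability by $He^{-2p^2M}\le1/16$. Also, $n$ draws from the list repeat a position with probability at most $1/16$.

*The leaf is hard to identify.* Given $n$ independent examples, call a node *ambiguous* if both its outgoing edges are open in all of them. The preferred edge at such a node is uniform under the posterior. At every other node it is determined.

Following the determined edges from the root reaches a leaf with probability $(1-p^n)^H\le e^{-3}$. Otherwise it reaches an ambiguous node, and any guess of $l_*$ is correct with probability at most $1/2$. Allowing for repeats and bad lists, every learner misidentifies $l_*$ with probability at least $1/3$ for some good $P$.

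*Loss.* Assign orthonormal vectors $e_\nu$ to the nodes $\nu$. Write $r=\|\theta\|$, and set $r_k=\frac12e^{-200(H-k)}$ for $0\le k\le H$.

For a leaf $l$ with ancestors $l_0,\dots,l_H=l$, define a unit vector $u_l(r)$ as follows. It equals $e_{l_0}$ for $r\le r_0$, and $e_l$ for $r\ge1/2$. On $[r_{k-1},r_k]$, it follows the quarter circle from $e_{l_{k-1}}$ to $e_{l_k}$ at constant speed in $\log r$. Thus $r\|u_l'(r)\|\le0.01$. Put
$$q_l(\theta)=7r-8\langle\theta,u_l(r)\rangle,\qquad\psi_z(\theta)=\min\Big\{r+\frac{r_0}4,\ \min_{l\in\mathcal L(z)}q_l(\theta)\Big\}.$$
Almost everywhere, $\nabla q_l$ is within $0.08$ of $7\theta/r-8u_l(r)$. Hence $\psi_z$ is 16-Lipschitz.

Let $G=r^2/2$ and $f(\cdot\,;z)=G+\chi*\psi_z$, where $\chi$ is a smooth symmetric probability kernel of radius at most $1/8$, chosen below. Then $F$ is $L$-smooth for a finite $L$ that does not depend on $P$.

*Other leaves have little effect.* Define $\psi_*$ like $\psi_z$, using only the leaf $l_*$. Call $l$ *active* at $\theta$ if $q_l(\theta)\le r+r_0/4$. For $r\ge r_0$, this forces
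$$\langle\theta/r,u_l(r)\rangle\ge23/32>1/\sqrt2,$$
so two active leaves cannot have orthogonal vectors $u_l(r)$.

For $r_{k-1}<r<r_k$, all active leaves therefore share their ancestor at depth $k-1$. Those that do not share the depth-$k$ ancestor of $l_*$ lie behind a single nonpreferred edge leaving the true path. If that edge is closed, or there are no such leaves, then $\psi_z=\psi_*$ near $\theta$. The same conclusion holds for $r>1/2$, where at most one leaf is active, and for $r<r_0$, where all $q_l$ agree. For good $P$, it follows that
$$\|\nabla\mathrm E_P\psi_z-\nabla\psi_*\|\le32\cdot2p=1/10\quad\text{almost everywhere.}\tag{5}$$

*The PL condition.* Write $e_*=e_{l_*}$, and fix $\theta$ with $\|\theta-e_*\|\ge1/4$. We claim that some unit vector has inner product at least $1/5$ with $\nabla(G+\psi_*)$ almost everywhere near $\theta$. There are four cases.

- If $l_*$ is inactive, the gradient is $(1+r)\theta/r$. Use $\theta/r$.
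- If the two terms defining $\psi_*$ tie, use $\theta/r$. The radial derivative of $q_{l_*}$ is at least $q_{l_*}/r-0.08\ge0.92$, and that of the other term is 1.
- If $l_*$ is strictly active and $r\le1/2$, use $-u_{l_*}(r)$. The component is at least $8-7.5-0.08$, up to an arbitrarily small error nearby. This case includes the origin.
- If $l_*$ is strictly active and $r>1/2$, the function locally equals $r^2/2+7r-8\langle\theta,e_*\rangle$. This expression is 1-strongly convex with minimizer $e_*$, so its gradient has norm at least $1/4$. Use its direction.

Apply this claim and (5) on the compact set $\{r\le32,\ \|\theta-e_*\|\ge1/4\}$. A small enough kernel radius gives $\|\nabla F\|\ge1/10$ there, for all the finitely many good targets. For $r\ge32$, we have $\|\nabla F\|\ge r-16\ge r/2$. The minimizer of the coercive function $F$ therefore lies within $1/4$ of $e_*$.

Within distance $1/2$ of $e_*$, every $G+\psi_z$ equals the strongly convex expression above. Thus $F$ is 1-strongly convex within distance $3/8$ of $e_*$, and satisfies the PL inequality there. Moreover, $F-F_*\le C$ for $r\le32$, and $F-F_*\le2r^2$ for $r\ge32$. So $F$ is $\mu_0$-PL for an absolute $\mu_0>0$.

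*Excess risk.* The set $\{\|\theta-e_*\|\ge3/8\}$ contains no critical point. The minimum of $F$ on it is therefore attained on its boundary, where strong convexity gives $F-F_*\ge1/128$. Any output with smaller excess risk identifies $l_*$. Hence the expected excess risk is at least $1/384$ for some good target.

Finally, put $\gamma_0=\gamma/16$. Replace $f(\theta;z)$ by $(\mu_0\gamma_0^2/\mu)f(\mu\theta/(\mu_0\gamma_0);z)$, and rescale $G$ likewise. ∎

#### A.1.2 Proof of Lemma 2 (2)

Let $f(\theta;z)=\mu\theta^2/2-\gamma z\theta$, where $z\in\{-1,1\}$ has mean $\pm1/(2\sqrt n)$. Use the two possible losses as the pre-training set, so that $\mathcal W=0$.

The two sample laws have KL divergence at most $3/4$. By Pinsker's inequality, under one of them the learner fails to give $\widehat\theta$ the correct sign with probability at least $0.19$. Such a failure costs at least $\gamma^2/(8\mu n)$. ∎

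#### A.1.3 Proof of Theorem 3

We analyze the matching, the regularizer and the weighting procedure in turn.

**Lemma 3 (Matching).** *For every sequence $\theta_1,\dots,\theta_T$ with $T\le n$,*
$$\sum_{t=1}^TP\|x_t-b_t\|^2\le4(V+T\mathcal W^2).$$

*Proof.* Fix the example but not its seed, and first ignore the cap on redraws. If $j_{t-1}\sim\pi_{t-1}$, the probability of keeping an index equal to $j$ is $\omega_t(j)/Z_{t-1}$. By induction, $j_t\sim\pi_t$ conditionally on the redraw times, and redraws occur independently with probabilities $1-Z_t/Z_{t-1}$.

The function $\Psi(X)=(\sum_jX(j)^{-\Lambda})^{-1/\Lambda}$ is concave on the positive orthant, and $0<\Psi(X)\le\min_jX(j)$. Its gradient at $X_t$ is proportional to $\pi_t$. The numbers $p_j=\Psi(X)^\Lambda X(j)^{-\Lambda}$ sum to one, so
$$\sum_j\partial_j\Psi(X)=\sum_jp_j^{1+1/\Lambda}\ge(m+1)^{-1/\Lambda}\ge e^{-1}.$$
Concavity now gives
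$$\mathrm E\|x_t-y_t(j_t)\|^2\le e\langle\nabla\Psi(X_t),X_t-X_{t-1}\rangle\le e\big(\Psi(X_t)-\Psi(X_{t-1})\big).$$
The sum over $t$ is at most $e\min_jX_T(j)$. Clipping is 1-Lipschitz, so comparison with any plan in (2) gives $P\min_jX_T(j)\le V+T\mathcal W^2$.

It remains to account for the cap. We have $X_T(0)\le(1+n^2)V$. The number $R$ of redraws therefore satisfies
$$\mathrm E2^R=\prod_{t=2}^T\Big(2-\frac{Z_t}{Z_{t-1}}\Big)\le\frac{Z_1}{Z_T}\le(m+1)(1+n^2)^{\Lambda+1}\le e^{\Lambda^2+2\Lambda}.$$
Markov's inequality gives $\Pr(R\ge S)\le e^{-\Lambda}\le1/n$ for every example. Since $y_t(0)=0$, the cap adds at most $n^{-1}\sum_tP\|x_t\|^2\le V$. ∎

Call a strategy for choosing queries *admissible* if $n/2\le K\le n$, $n|\mathcal A|\le e^\Lambda$, and the following conditions hold on every run.

- **(Q1)** $P\|b_k\|^2\le U$, and $\|b_k(z)\|^2,\|c_k(a)\|^2\le nU$ for all $z,a,k$.
- **(Q2)** Each $z$ has a set $A(z)$ of at most $S$ atoms, depending measurably on $z$, such that $b_k(z)=\sum_{a\in A(z)}c_k(a)$ for all $k$. For each $k$, at most one summand is nonzero.

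Queries may depend on previously published values and on randomness independent of the reused sample. The sets $A(z)$ may depend on the *entire* run. This is what allows the matching to change during training.

**Lemma 4 (Regularizer).** *Consider admissible queries.*

1. *If $w$ attains $\Omega_k(v)$, then for every $u\in\mathbb R^{\mathcal A}$,*
$$\Omega_k(v+u)\le\Omega_k(v)+2\sum_aw(a)^\beta v(a)u(a)+9\Lambda\,\Omega_k(u).$$
2. *If $\lambda\sim\mathcal N(y,\tau^2I_d)$, then $\mathrm E\,\Omega_k(\langle\lambda,c_k\rangle)\le26U\Lambda(\|y\|^2+\tau^2)$.*
3. *For any vectors $\lambda_k$, let $v=\sum_k\langle\lambda_k,c_k\rangle$ and $\bar v=\sum_k\langle\lambda_k,b_k\rangle$. Then $P\bar v^2\le S\,\Omega_K(v)$.*

*Proof.* (1) Let $w_+$ and $w_-$ attain $\Omega_k(v+u)$ and $\Omega_k(v-u)$. Their average $w_0$ lies in $\mathcal K_k$. At each atom, write $w_\pm=w_0(1\pm x)$ with $|x|\le1$. We have
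$$(1+x)^\beta+(1-x)^\beta\le2-\beta(1-\beta)x^2,\qquad|(1+x)^\beta-(1-x)^\beta|\le2|x|.$$
The first inequality follows from the binomial series. The second follows from $(1+|x|)^\beta\le1+|x|$ and $(1-|x|)^\beta\ge1-|x|$. Since $\beta(1-\beta)\ge1/(2\Lambda)$,
$$\begin{aligned}w_+^\beta(v+u)^2+w_-^\beta(v-u)^2&\le w_0^\beta\Big(2v^2+2u^2-\frac{x^2v^2}{2\Lambda}+4|xuv|\Big)\\&\le w_0^\beta\big(2v^2+9\Lambda u^2\big).\end{aligned}$$
Sum over atoms and use $\Omega_k(v-u)\ge\Omega_k(v)-2\sum_aw^\beta vu$.

(2) For $w\in[0,1]$, splitting at $1/(n|\mathcal A|)$ shows that $w^\beta\le e\big(w+1/(n|\mathcal A|)\big)$. Hence $\sum_aw^\beta\|c_k\|^2\le6U$ on $\mathcal K_k$, and $\Omega_k(\langle y,c_k\rangle)\le6U\|y\|^2$.

A standard normal $\zeta$ satisfies $\mathrm E(\zeta^2-2\Lambda)_+\le2e^{-\Lambda}$. For $\xi\sim\mathcal N(0,I_d)$, apply $\zeta^2\le2\Lambda+(\zeta^2-2\Lambda)_+$ at each atom to obtain
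$$\mathrm E\,\Omega_k(\langle\xi,c_k\rangle)\le12U\Lambda+2|\mathcal A|nUe^{-\Lambda}\le13U\Lambda.$$
The claim follows from $\Omega_k(u+u')\le2\Omega_k(u)+2\Omega_k(u')$.

(3) Let $\nu(a)=P\{a\in A(z)\}$. By (Q1) and (Q2), $\sum_a\nu(a)\|c_k(a)\|^2=P\|b_k\|^2\le U$ for every $k$. Thus $\nu\in\mathcal K_K$. Since $\bar v(z)=\sum_{a\in A(z)}v(a)$ and $\nu\le\nu^\beta$, Cauchy–Schwarz gives
$$P\bar v^2\le S\sum_a\nu(a)v(a)^2\le S\,\Omega_K(v).\qquad∎$$

**Lemma 5 (Weighting).** *For every admissible strategy,*
$$\frac1K\sum_{k=1}^K\mathrm E\|\widehat b^{\,0}_k-Pb_k\|^2\le\frac{CSU\Lambda^5}{n}.$$

*Proof.* Define the errors at all steps, whether or not the level is read:
$$\varepsilon_k^i=\widehat b^{\,i}_k-Pb_k,\qquad e_i=\frac1K\sum_k\mathrm E\|\varepsilon_k^i\|^2.$$
All expectations below are finite. Indeed, $g_i\le K/2$, which also bounds the integers $r_i$, and each answer grows at most linearly in the earlier vectors $\lambda$.

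Level $i\ge1$ is read $K_i=2^{1-i}K$ times in expectation. The draw of $\ell$ is independent of the current errors. So, for any $i'$, the expected sum of $\|\varepsilon^{i'}_k\|^2$ over reads of level $i$ is $K_ie_{i'}$.

We use two inequalities, valid for all real arguments:
$$e^{u-u^2/2}\le1+u+u^2/2,\qquad\exp(1-e^g)-1\le-g+g_+^2/2.\tag{6}$$
For the first, the logarithm of the right side minus that of the left vanishes at 0. Its derivative is $u(1+u/2+u^2/2)/(1+u+u^2/2)$, which has the sign of $u$. For the second, $\exp(1-e^g)-1+g$ vanishes at 0. Its derivative lies between 0 and $\min\{1,e^g-1-g\}$, which is at most $g$ when $g\ge0$.

Fix $1\le i<J$, and drop the level index from $g,v,r,\widehat P$. Consider the potential
$$\Phi=\widehat P(e^g-1)-Pg+S\,\Omega_k(v).$$
It starts at zero. Passing from $\Omega_{k-1}$ to $\Omega_k$ cannot increase it.

*Step 1: reads.* If $g$ is replaced by $g-x\|b_k\|^2$, the derivative of $\Phi$ in $x$ is
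$$P\|b_k\|^2-\widehat P\big[e^{g-x\|b_k\|^2}\|b_k\|^2\big].$$
This is always at most $U$. By minimality of $r$, it is at most $-U$ for $0\le x\le(r-1)/(NU)$. A read therefore changes $\Phi$ by at most $(2-r)/N$.

*Step 2: updates.* By (6) and Lemma 4(1), an update changes $\Phi$ by at most
$$\eta\langle\lambda,\varepsilon_k^i\rangle+\tfrac12\widehat P[e^gu^2]+\tfrac12Pu^2+9\Lambda S\,\Omega_k(\eta\langle\lambda,c_k\rangle).$$
Conditionally on everything before the current noise, $\lambda$ has law $\mathcal N(y,2s^2I_d)$, where $y=\varepsilon_k^{i+1}-\varepsilon_k^i$. The level has just been read, so $\widehat P[e^g\|b_k\|^2]\le2U$. By Lemma 4(2), the last three terms have total expectation at most
$$\eta^2\big(1.5U+234SU\Lambda^2\big)(\|y\|^2+2s^2)\le\frac\eta2(\|y\|^2+2s^2).$$
The expected change is thus at most
$$\frac\eta2\big(\|\varepsilon_k^{i+1}\|^2-\|\varepsilon_k^i\|^2+2s^2\big).\tag{7}$$
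Level $i$ is updated $K_i/2$ times in expectation. Steps 1 and 2 give
$$\mathrm E\Phi_{\rm end}\le\frac{\eta K_i}4(e_{i+1}-e_i+2s^2)+\frac1N\,\mathrm E\sum_{\rm reads}(2-r).\tag{8}$$

*Step 3: information revealed by group $i$.* Let the *transcript* consist of the strategy's randomness, the queries, the draws $\ell$, and all published values. It determines every $g$ and $v$.

Define a reference process by changing only the messages of level $i$. It publishes $r$ with probability $2^{-r-1}$, and draws $\widetilde b^{\,i}$ from $\mathcal N(Pb_k,s^2I_d)$. In this process, group $i$ is independent of the transcript. By the chain rule, the KL divergence of the true joint law of samples and transcript from the reference law satisfies
$$\mathrm{KL}\le\mathrm E\sum_{\rm reads}(r+1)+\frac{K_ie_i}{2s^2}.\tag{9}$$

For the final $g$, put $\varphi=1-e^g$ and $Y=N\widehat P\varphi-N(Pe^\varphi-1)$. Under the reference law, independence and $xe^{1-x}\le1$ give $\mathrm Ee^Y\le1$. The Donsker–Varadhan inequality then gives $\mathrm EY\le\mathrm{KL}$ under the true law. By (6),
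$$\mathrm E\big[\widehat P(e^g-1)-Pg+\tfrac12Pg_+^2\big]\ge-\mathrm{KL}/N.$$

Let $\bar v$ be the sum of the functions $u$ used at this level. Then $g\le\bar v$, so Lemma 4(3) gives $Pg_+^2\le S\,\Omega_K(v)$. Consequently,
$$\mathrm E\Phi_{\rm end}\ge-\mathrm{KL}/N.\tag{10}$$

*Step 4: recursion.* The terms involving $r$ cancel when (8)–(10) are combined. We obtain
$$e_i-e_{i+1}-2s^2\le\frac4{\eta N}\Big(3+\frac{e_i}{2s^2}\Big)=\frac{3s^2}J+\frac{e_i}{2J}.$$
Hence $(1-\frac1{2J})e_i\le e_{i+1}+3s^2$.

Level $J$ is ever read with probability at most $K_J\le1/n$. Until then, the queries are independent of group $J$. Afterwards its squared error is $\|Pb_k\|^2\le U$. Thus $e_J\le U/N+U/n\le s^2$. Since $(1-\frac1{2J})^{-J}\le2$, the recursion gives $e_1\le6Js^2$.

*Step 5: level zero.* Use the potential $S\,\Omega_k(v_0)-P\bar v_0$, where $\bar v_0$ is the sum of the functions $u$ at level 0. Estimate (7) applies to it at every step. By Lemma 4(3), its final value is at least $P\bar v_0^2-P\bar v_0\ge-1/4$. Therefore
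$$e_0\le e_1+2s^2+\frac1{2\eta K}\le\frac{CJ^3}{\eta n}.$$
Since $J\le\Lambda$, the lemma follows. ∎

**Completing the proof of Theorem 3.** Suppose first that $\mathcal W^2\le W^2\le V$. By Lemma 3, on every run,
$$P\|b_t\|^2\le2V+8(V+TW^2)\le U.$$
There are at most $mn^2$ atoms, and the stretches between redraws give (Q2). The queries are therefore admissible in both modes.

Clipping has small bias. The inequality $(x-R)_+\le x^2/(4R)$ gives
$$\|\nabla G(\theta_t)+Px_t-\nabla F(\theta_t)\|^2\le V/n.$$

In corrected mode, $d_t-\nabla F(\theta_t)$ is the sum of this bias, the error $\bar b_t-Pb_t$, and the sampling error of the fresh batch. The last has conditional mean square at most $P\|x_t-b_t\|^2/B$. Using Lemmas 3 and 5 and $TB\ge n/2$, we get
$$\bar\delta^2:=\frac1T\sum_t\mathrm E\|d_t-\nabla F(\theta_t)\|^2\le C\Lambda^7\,\frac{V+TW^2}{n}.\tag{11}$$
In replay mode, put $d_t=d^{(t)}(\theta_t)$. The sampling error is replaced by $P(b_t-x_t)$, and (11) holds with $T=n$.

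For any vector $v$, smoothness gives
$$F(\theta-v/L)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2}{2L}+\frac{\|v-\nabla F(\theta)\|^2}{2L}.\tag{12}$$
Let $\widehat\theta$ be uniform among $\theta_1,\dots,\theta_T$. Summing (12) in corrected mode gives
$$\mathrm E\|\nabla F(\widehat\theta)\|^2\le2LD/T+\bar\delta^2.\tag{13}$$
Summing it over each inner loop in replay mode gives
$$\mathrm E\|\nabla F(\widehat\theta)\|^2\le2LD/T_0+\bar\delta^2\le C\Lambda^7(V/n+W^2).\tag{14}$$

*Part 1.* If $W\ge\sqrt{LD/n}$, use corrected mode with $T=\lceil\sqrt{nLD}/W\rceil\le n$, and apply (11) and (13). Otherwise use replay mode and (14).

*Part 2.* Let $T=2\lceil\kappa\log n\rceil$. If $T>n$, use replay mode with $n$ rounds. Then (14) suffices, because $n\le C\min\{\kappa,n\}\log n$.

If $T\le n$, use corrected mode. By (12) and the PL condition,
$$\mathrm EF(\theta_{T/2+1})-F_*\le De^{-T/(2\kappa)}+\frac1{2L}\sum_{t\le T/2}\mathrm E\|d_t-\nabla F(\theta_t)\|^2.$$
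Choose $\widehat\theta$ uniformly from the second half of the iterates. Summing (12) over that half and using $T\ge2\kappa$ gives
$$\mathrm E\|\nabla F(\widehat\theta)\|^2\le2\mu De^{-T/(2\kappa)}+2\bar\delta^2.\tag{15}$$
The first term is at most $2V/n$, and (11) bounds the second.

*Unknown $\mathcal W$.* The algorithm is well defined for every guess. One guess satisfies $\mathcal W^2\le W^2\le\max\{2\mathcal W^2,V/n\}$, and its output obeys the stated bounds.

The candidates are independent of the validation sample. The expected maximum squared error of their validation gradients is therefore at most $(\log_2n+2)\sigma^2/n$. The selected candidate's true gradient norm exceeds the smallest one by at most twice the maximum error. This changes only the constant $C$. ∎

#### A.1.4 Proof of Theorem 4

Run the weighting procedure with $\mathcal A=\{1,\dots,m\}$, $S=1$ and $U=V_\rho$. Clip at radius $\sqrt{nV_\rho}$, and put $c_t(j)=y_t(j)$ and $b_t(z)=y_t(\rho(z))$. These queries are admissible, with $A(z)=\{\rho(z)\}$.

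Use corrected mode, replacing (4) by
$$d_t=\nabla G(\theta_t)+\bar b_t+\frac1B\sum_{l=1}^B\big(\nabla f(\theta_t;z_{t,l})-\nabla h_{\rho(z_{t,l})}(\theta_t)\big).$$
The fresh average is unbiased for the mean mismatch and has variance at most $\mathcal W_\rho^2/B$. The squared clipping bias is at most $V_\rho/n$. Lemma 5 therefore gives
$$\bar\delta^2\le C\,\frac{\Lambda^5V_\rho+T\mathcal W_\rho^2}{n}.$$
For the stated $T$, the first term of (15) is at most $2V_\rho/n$. The PL condition completes the proof. ∎
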